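# Limits of Bayes Estimates and Their Distance from U-Statistics

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Sethuraman and Tiwari [9] found the limit of the Bayes estimate of a parameter of degree $k$ when the total mass of a Dirichlet prior tends to zero. For $k=1$ it is the sample mean. For $k\ge2$ and a kernel vanishing on the diagonals, it is the U-statistic multiplied by a factor less than one. One might hope that other priors would remove this shrinkage. We give three results on how far they can. First, among priors under which $n$ distinct observations are possible, the Dirichlet limit asymptotically minimizes the worst-case distance from the U-statistics, uniformly in $k$. When $k^2/n\to0$ the minimum is asymptotically twice the Diaconis–Freedman bound. Second, on a countable space with more than $k$ points, the Dirichlet factor is the largest constant factor obtainable for all such kernels at once if and only if $n\ge2k+1$. Third, for Bernoulli observations, the divisors $d$ that make $\sum(X_i-\bar X)^2/d$ an admissible estimate of the variance lie exponentially close to the Dirichlet value $n+1$. We find their range asymptotically, including the constant.

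KEY WORDS: Dirichlet measures, Bayesian bootstrap, U-statistics, admissibility.

**2. Bayes estimates and U-statistics.** Let $\mathcal X$ be a complete separable metric space and let $P$ be a random probability measure on $\mathcal X$ with prior distribution $\Pi$. Given $P$, let $X_1,X_2,\dots$ be i.i.d. with distribution $P$. The sample consists of the first $n$ of these, and $2\le k\le n$. A *kernel* is a bounded symmetric measurable function $g$ on $\mathcal X^k$. It is *diagonal-free* if it vanishes whenever two arguments agree. We write $a^{(k)}$ and $a^{[k]}$ for descending and ascending factorials.

Let $B_x$ be the conditional distribution of $(X_{n+1},\dots,X_{n+k})$ given the sample $x$. Let $U_x$ and $V_x$ be the distributions of $k$ draws from $x$ without and with replacement. The Bayes estimate of $\int g\,dP^k$ under squared error loss and the U-statistic are

$$\hat\phi_g(x)=\int g\,dB_x,\qquad U_g(x)=\int g\,dU_x .$$

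With $\|\cdot\|$ denoting total variation distance, put

$$\delta_k(x)=\sup_{0\le g\le1}|\hat\phi_g(x)-U_g(x)|=\|B_x-U_x\| .$$

Taking marginals shows that $\delta_k$ is nondecreasing in $k$.

For the Dirichlet prior with parameter $\alpha$, the urn scheme of Blackwell and MacQueen [1] gives the first of the inequalities

$$B_x\ge\frac{n^k}{(n+\alpha(\mathcal X))^{[k]}}\,V_x,\qquad V_x\ge\frac{n^{(k)}}{n^k}\,U_x . \tag{2.1}$$

The second is elementary. As $\alpha(\mathcal X)\to0$, the posterior tends to the Bayesian bootstrap of Rubin [8], and for diagonal-free $g$,

$$\hat\phi_g\to c_{n,k}U_g,\qquad c_{n,k}=\frac{n^{(k)}}{n^{[k]}}=\prod_{i=1}^{k-1}\frac{n-i}{n+i}. \tag{2.2}$$

See Ferguson [5], Yamato [11] and the end of Section 4 of [9], where the denominator is to be read as an ascending factorial. By (2.1), the limiting distance from $U_x$ is at most $1-c_{n,k}$, uniformly in $x$.

The closest earlier lower bound that we know is due to Diaconis and Freedman [4]. When $x$ has no ties, every mixture of i.i.d. laws is at distance at least $1-n^{(k)}/n^k$ from $U_x$. This applies to $B_x$, but it does not use the fact that the estimates at different samples come from the same prior.

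**3. Distance of Bayes estimates from U-statistics.** We exploit that fact at samples with a moderate number of ties. For $1\le j\le n/2$, say that a sample has *type $j$* if $j$ of its values occur twice and the other $n-2j$ occur once. Draw $k$ observations from such a sample without replacement. Let $A_1$ and $A_2$ be the numbers of pairs from which exactly one and exactly two members are drawn. Let $H=k-A_1-2A_2$ be the number of untied observations drawn. Define

$$R=R(A_1,A_2)=\sum_{r\ge0}\binom{A_1}{r}\frac{H^{(r)}}{(2j)^r}.$$

The distribution of $R$ depends only on $n$, $k$ and $j$.

LEMMA 3.1. *Let $\mathcal E$ be the event that the sample has type $j$, or the event that it has type $j$ and a prescribed set $S$ of values. For any prior with $\Pr(\mathcal E)>0$ and any $K\ge1$,*

$$E(\delta_k\mid\mathcal E)\ge\frac{E\min(R,K)-1}{K}. \tag{3.1}$$

PROOF. Put $u(a,b)=\Pr(A_1=a,A_2=b)$, and consider only pairs $(a,b)$ with $u(a,b)>0$. Let $\mathcal F_{ab}$ be the event that $\mathcal E$ occurs and that $(X_{n+1},\dots,X_{n+k})$ is a possible result of drawing from the sample with $A_1=a$, $A_2=b$. Put $\beta(a,b)=\Pr(\mathcal F_{ab}\mid\mathcal E)$. Grouping outcomes and averaging over samples cannot increase total variation distance, so

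$$1-E(\delta_k\mid\mathcal E)\le\sum_{a,b}\min\{\beta(a,b),u(a,b)\}. \tag{3.2}$$

Put $h=k-a-2b$ and $m=j-a-b+h$. Let $\mathcal G_{ab}$ be the event that, among all $n+k$ observations, $b$ values occur four times, $a$ three times, $m$ twice, and the rest once. If $S$ is prescribed, require also that these values form $S$. The events $\mathcal G_{ab}$ are disjoint, and $\mathcal F_{ab}\subset\mathcal G_{ab}$.

By exchangeability, given $\mathcal G_{ab}$ we may regard the sample as obtained by deleting a uniformly chosen set of $k$ observations. For $0\le r\le\min(a,h)$, consider the deletions that remove two members of every quadruple, two members of $r$ triples, one member of every other triple, and one member of $h-r$ pairs. There are

$$N_r=6^b\,3^a\binom ar\binom{m}{h-r}2^{h-r}$$

of these, and each leaves a sample in $\mathcal E$. Those with $r=0$ make up $\mathcal F_{ab}$. Moreover,

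$$\frac{N_r}{N_0}=\binom ar\frac{h^{(r)}}{2^r(j-a-b+1)^{[r]}}\ge\binom ar\frac{h^{(r)}}{(2j)^r}.$$

Thus $\Pr(\mathcal G_{ab}\mid\mathcal E)\ge R(a,b)\beta(a,b)$, and consequently $\sum R\beta\le1$.

Now use $\min(\beta,u)\le\theta\beta+(1-\theta)u$ with $\theta=\min(R,K)/K$. The right side of (3.2) is at most $1/K+1-E\min(R,K)/K$. $\square$

THEOREM 3.2. *There are numbers $\eta_n\to0$, depending only on $n$, such that the following hold for all $2\le k\le n$.*

*(a) For every prior under which $X_1,\dots,X_n$ are distinct with positive probability,*

$$\operatorname*{ess\,sup}_x\ \delta_k(x)\ge(1-\eta_n)(1-c_{n,k}). \tag{3.3}$$

*(b) Let $\mathcal X$ be countably infinite. Along any sequence of priors that give positive probability to every sample, there is a fixed sample $x$ with $\limsup\delta_k(x)\ge(1-\eta_n)(1-c_{n,k})$.*

PROOF. We may take $\eta_n=1$ for small $n$. Let $j=\lfloor n^{3/4}\rfloor<n/2$. Let $\ell_{n,k}$ be the supremum of the right side of (3.1) over $K\ge1$ and over the degrees $2,\dots,k$. Since $\delta_k$ is nondecreasing in $k$, Lemma 3.1 gives $E(\delta_k\mid\mathcal E)\ge\ell_{n,k}$. We claim that

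$$\liminf_n\ \frac{\ell_{n,k}}{1-c_{n,k}}\ge1\quad\text{for every sequence }k=k(n). \tag{3.4}$$

Passing to a subsequence, we may suppose that $\gamma_n=k(k-1)/n$ tends to some $\gamma\in[0,\infty]$. The variable $Y=A_1+2A_2$ is hypergeometric, with mean $\mu=2jk/n$ and variance at most $\mu$.

Suppose $\gamma=0$. We have $R\ge1+Z$, where $Z=A_1H/(2j)\le kY/(2j)$, and

$$EZ=\frac{(n-2j)\,k(k-1)(n-k)}{n(n-1)(n-2)}\sim\gamma_n,\qquad EZ^2\le\frac{k^2}{n}\Big(\frac{k}{2j}+\frac{k^2}{n}\Big)=o(\gamma_n).$$

Take $K=1+t$ with $t>0$ fixed. Since $\min(Z,t)\ge Z-Z^2/t$, we get $\ell_{n,k}\ge(1-o(1))\gamma_n/(1+t)$. Here $1-c_{n,k}\sim\gamma_n$, so (3.4) follows on letting $t\to0$.

Suppose $0<\gamma<\infty$. Then $\mu\to\infty$, $\mu/k\to0$ and $EA_2\le jk^2/n^2\to0$. Hence $A_1/\mu\to1$ and $H/k\to1$ in probability. When $H\ge A_1$,

$$R\ge\Big(1+\frac{H-A_1}{2j}\Big)^{A_1},$$

and the right side tends to $e^\gamma$ in probability. The choice $K=e^\gamma$ gives $\liminf\ell_{n,k}\ge1-e^{-\gamma}$, while $c_{n,k}\to e^{-\gamma}$.

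If $\gamma=\infty$, the preceding case applied to smaller degrees gives $\liminf\ell_{n,k}\ge1-e^{-\gamma'}$ for every finite $\gamma'$. This proves (3.4). We can therefore choose $\eta_n\ge0$ tending to zero with $\ell_{n,k}\ge(1-\eta_n)(1-c_{n,k})$ for all $k$.

For (b), prescribe a set $S$ of $n-j$ points. Then $\mathcal E$ contains finitely many samples, and one of them has $\delta_k\ge\ell_{n,k}$ for infinitely many of the priors.

Part (a) follows if type $j$ has positive probability. Suppose it has probability zero. On the event that the sample has no ties, $P$ almost surely has at least $n$ atoms or a nonzero continuous part. In either case, $j$ atoms would make type $j$ possible, so $P$ has fewer than $j$ atoms. By Maclaurin's inequality, the probability that $k$ new observations are distinct and all occur in the sample is then at most $j^{(k)}/j^k$. This is at most $c_{n,k}$ because $j\le n/2$. The same event has probability one under $U_x$, so $\delta_k(x)\ge1-c_{n,k}$. $\square$

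COROLLARY 3.3. *Let $\mathcal X$ be infinite, and take infima over the priors in Theorem 3.2(a). As $n\to\infty$,*

$$\inf_\Pi\operatorname*{ess\,sup}_x\|B_x-U_x\|\sim1-c_{n,k}$$

*uniformly in $2\le k\le n$. If $k^2/n\to0$, this is asymptotic to $k(k-1)/n$, and*

$$\inf_\Pi\operatorname*{ess\,sup}_x\|B_x-V_x\|\sim\frac{k(k-1)}{2n}.$$

PROOF. For the upper bounds, use (2.1) with $\alpha$ of infinite support and let $\alpha(\mathcal X)\to0$. The first lower bound is (3.3). The second follows from it and the triangle inequality, since $\|U_x-V_x\|\le k(k-1)/(2n)$. $\square$

When $k^2/n\to\gamma$, the bound $1-e^{-\gamma/2}$ from [4] is thus replaced by the sharp bound $1-e^{-\gamma}$. Some condition on the prior is needed in (a). Under the degenerate limit prior found in [9], all observations coincide and $\delta_k=0$ almost surely.

**4. Convergence of Bayes estimates to multiples of U-statistics.** We next keep $n$ fixed and ask whether the factor in (2.2) can be increased. Let $\mathcal X$ be finite or countable. Call a constant $c$ *attainable* if, along some sequence of priors giving positive probability to every sample, $\hat\phi_g(x)\to c\,U_g(x)$ for all $x$ and all diagonal-free kernels $g$ of degree $k$. By (2.2), $c_{n,k}$ is attainable.

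THEOREM 4.1. *Let $\mathcal X$ be finite or countable, with more than $k$ points.*

*(a) If $n\ge2k+1$, then $c_{n,k}$ is the largest attainable constant. If in addition $\mathcal X$ has exactly $k+1$ points, it is the only positive one.*

*(b) If $k\le n\le2k$, then every constant in some open interval containing $c_{n,k}$ is attainable.*

PROOF. Write $c=\lambda c_{n,k}$. The letters $a,b$ denote vectors of positive integers, $|a|$ is the sum of the coordinates, $e_i$ is a unit vector, and $\mathbf 1_I$ is the indicator vector of $I$.

(a) Let $c>0$ be attainable. Fix a set $S$ of $k+1$ points, with masses $p_1,\dots,p_{k+1}$ under $P$. For each prior of the sequence put

$$\nu(a)=\frac{\Gamma(|a|)}{\prod\Gamma(a_i)}\,E\prod p_i^{a_i}.$$

Take a sample with counts $a$ on $S$, where $|a|=n$. Let $g$ be the indicator that its arguments are the points of $S$ other than the $i$th, in some order. The assumed convergence becomes

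$$\nu(a+\mathbf 1-e_i)/\nu(a)\to\lambda. \tag{4.1}$$

If $a'=a-e_i+e_l$, then $a+\mathbf 1-e_i=a'+\mathbf 1-e_l$, so $\nu(a')/\nu(a)\to1$. Such moves connect all positive vectors with sum $n$. Also, every $b$ with $|b|=n+k$ and at most one coordinate equal to 1 occurs in the numerator of (4.1). Hence $\nu(b)/\nu(a)\to\lambda$ for every such $b$ and every $a$ with $|a|=n$.

Since $n\ge2k+1$, there is a sample $x$ from $S$ whose counts $a$ are positive, with at most one equal to 1. For this sample,

$$B_x(S^k)=\sum_{r_1+\dots+r_{k+1}=k}\frac{k!}{\prod r_i!}\,\frac{\prod a_i^{[r_i]}}{n^{[k]}}\cdot\frac{\nu(a+r)}{\nu(a)},$$

where the $r_i$ are nonnegative. The coefficients of the ratios sum to one and every ratio tends to $\lambda$. Thus $\lambda=\lim B_x(S^k)\le1$, with equality if $S=\mathcal X$.

(b) For $k\le m\le n$, let $f_a$ be the Dirichlet density with parameter $a$ on the simplex of $m$ probabilities. It is a multiple of the monomial $\prod p_i^{a_i-1}$. For $\lambda$ near 1 we shall find a strictly positive polynomial $h_m$ on the simplex such that

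$$\int h_mf_{a+\mathbf 1_I}=\lambda\int h_mf_a\qquad(|a|=n,\ |I|=k). \tag{4.2}$$

First let $m>k$. Consider the $f_a$ with $|a|=n$, together with the $f_b$ with $|b|=n+k$ and at least $k$ coordinates greater than 1. These are linearly independent. Indeed, a linear relation gives a polynomial identity $(\sum p_i)^kQ=W$, where $Q$ is homogeneous of degree $n-m\le k-1$ and every monomial of $W$ involves at least $k$ variables. Then $Q$ vanishes whenever all but $k-1$ variables are zero, which forces $Q=0$ and $W=0$. So there is a polynomial $\psi$ with $\int\psi f_a=0$ and $\int\psi f_b=1$ for all these $a$ and $b$. Take $h_m=1+(\lambda-1)\psi$.

Now let $m=k$. The polynomials $f_{a+\mathbf 1}-f_a$, $|a|=n$, are linearly independent. Indeed, a relation gives $(\sum p_i)^kQ=p_1\cdots p_k\tilde Q$, where $Q$ and $\tilde Q$ contain the same monomials. Comparing the highest powers of $p_1$ that divide the two sides gives $Q=0$. Let $h_k$ be 1 minus the orthogonal projection of 1 on the span of the $f_{a+\mathbf 1}-\lambda f_a$. Their Gram matrix has a bounded inverse near $\lambda=1$, and each has integral $1-\lambda$. Hence $h_k\to1$ uniformly as $\lambda\to1$, and (4.2) holds.

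Put $h_m=1$ for $m<k$. Choose summable positive weights $\pi_T$ for the sets $T\subset\mathcal X$ with $1\le|T|\le n$. Let $\Pi_t$ be proportional to

$$\sum_T\pi_T\,t^{2|T|}\,h_{|T|}(p)\prod_{i\in T}p_i^{t-1}\,dp,$$

where the term for $T$ is a measure on the distributions supported by $T$. Consider a sample with value set $T$ and counts $a$. As $t\to0$, the term for $T$ contributes posterior weight of exact order $t^{2|T|}$ before normalization. The larger sets together contribute $O(t^{2|T|+1})$, and the other sets contribute nothing. The posterior therefore converges in total variation to the distribution with density proportional to $h_{|T|}f_a$.

If $|T|<k$, both $U_g$ and the limit of $\hat\phi_g$ are zero. Otherwise (4.2) gives

$$\hat\phi_g\to\lambda\,\frac{k!}{n^{[k]}}\sum_{I\subset T,\ |I|=k}g(I)\prod_{i\in I}a_i=\lambda c_{n,k}U_g.\qquad\square$$

Weighting the faces of the simplex by successively smaller amounts is the stepwise Bayes device of Johnson [6] and Brown [2]. Part (a) is related in spirit to the characterizations of Dirichlet priors by their predictions discussed by Zabell [12]. It uses only one sample size and assumes nothing about estimates of means.

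**5. Estimates of the binomial variance.** The argument for $m=k$ above did not use $n\le2k$. On a space with exactly $k$ points the factor can therefore be changed for every $n$. In this section we determine by how much when $k=2$.

Let $\mathcal X=\{0,1\}$, $p=P\{1\}$, $q=1-p$ and $S=\sum_{i\le n}X_i$. Consider the estimates

$$T_d=\frac1d\sum_{i=1}^n(X_i-\bar X)^2=\frac{S(n-S)}{nd},\qquad d>0,$$

of $pq$ under squared error loss, with $0\le p\le1$. The U-statistic has $d=n-1$, the maximum likelihood estimate has $d=n$, and the Dirichlet limit has $d=n+1$. Limits of Bayes estimates are again pointwise, along priors giving positive probability to every sample. Put

$$w_n=\kappa_n\,n\Big(\frac{16}{27}\Big)^{n/2},\qquad \kappa_n=\frac{16}{9\sqrt3}\ \ (n\text{ even}),\qquad \kappa_n=\frac{16}{9}\ \ (n\text{ odd}).$$

THEOREM 5.1. *For every $0<\eta<1$ there is an $n_0$ such that the following hold for all $n\ge n_0$ and $d>0$.*

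*(a) If $|d-n-1|\le(1-\eta)w_n$, then $T_d$ is admissible and is a limit of Bayes estimates.*

*(b) If $|d-n-1|\ge(1+\eta)w_n$, then $T_d$ is inadmissible and is not a limit of Bayes estimates.*

The proof requires three lemmas. The first reduces the question to a moment problem, an idea that goes back to Johnson [6]. Put $D=nd$ and $M=\lfloor n/2\rfloor$. Call a probability measure $\tau$ on $[0,1]$ a *solution* if

$$\int p^{s-1}q^{n-s-1}\{s(n-s)-Dpq\}\,d\tau=0,\qquad s=1,\dots,n-1. \tag{5.1}$$

LEMMA 5.2. *If $T_d$ is admissible or is a limit of Bayes estimates, then a solution exists. If some solution has a strictly positive continuous density, then $T_d$ has both properties.*

PROOF. If the Bayes estimates for $\Pi_r$ tend to $T_d$, any weak limit point of the normalized measures $pq\,\Pi_r(dp)$ is a solution.

If there is no solution, the separation theorem gives a function $f$ with $f(0)=f(n)=0$ and $E_p\{f(S)(T_d-pq)\}\ge pq$ for all $p$. Since $E_pf(S)^2\le Cpq$ for some $C$, the estimate $T_d-tf(S)$ dominates $T_d$ for small $t>0$.

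Now let a solution have a strictly positive continuous density $h$. The Bayes estimates for the priors proportional to $h(p)(pq)^{t-1}$ tend to $T_d$ as $t\to0$. An estimate $T'$ whose risk nowhere exceeds that of $T_d$ must vanish at the two constant samples. Integrate the difference of risks against $h/(pq)$. By (5.1), the result is a combination with positive coefficients of the values of $(T'-T_d)^2$ at the other samples. Hence $T'=T_d$. $\square$

Put $z=2p-1$ and, with derivatives taken in $z$, define

$$\mathcal Du=\{n(n-1)-D\}u-2(n-1)zu'-(1-z^2)u''.$$

Differentiation shows that the integrand in (5.1) is $\mathcal D(p^sq^{n-s})$. Thus $\tau$ is a solution if and only if

$$\int\mathcal Du\,d\tau=0\quad\text{for all polynomials $u$ of degree at most $n$ vanishing at } z=\pm1. \tag{5.2}$$

LEMMA 5.3. *For large $n$, a solution can exist only if $|d-n-1|\le2$.*

PROOF. Put $\zeta=1-z^2$ and $\mu_m=\int\zeta^md\tau$. Taking $u=\zeta^m$ in (5.2) gives

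$$\{D-(n-2m)(n-2m-1)\}\mu_m=4m(n-m)\mu_{m-1},\qquad1\le m\le M.$$

These moments are therefore positive. Since $\mu_M\le\mu_{M-1}$, the number $b=D-n^2$ is at least $-1$. The recursion also gives, with $y=n-2m-1$,

$$v_m:=\frac{\mu_{m-1}\mu_{m+1}}{\mu_m^2}-1=\frac{\Phi(y)}{\Psi(y)},$$

where

$$\Phi(y)=2(n^2-1+2by+y^2),\qquad\Psi(y)=\{n^2-(y+1)^2\}\{D-(y-1)(y-2)\}.$$

We have $2\mu_m^2v_m=\iint(\zeta\zeta')^{m-1}(\zeta-\zeta')^2\,d\tau\,d\tau$. The Cauchy–Schwarz inequality thus gives $(1+v_m)^2v_{m-1}v_{m+1}\ge v_m^2$.

Take $m=M-2$, so that $y$ is 3 or 4. Then $2n^2\le\Phi(y)\le2n^2+16(b+y)$ and $v_m\le16/(n^2-25)$. Each factor of $\Psi$ is a constant $K\ge n^2-1$ minus a fixed monic quadratic, and contributes $1-8/K+O(K^{-2})$ to $\Psi(y-2)\Psi(y+2)/\Psi(y)^2$. Consequently, uniformly in $b\ge-1$,

$$\frac{\Phi(y-2)\Phi(y+2)}{\Phi(y)^2}\ge1-\frac{48+o(1)}{n^2}.$$

On the other hand, $\Phi(y-2)\Phi(y+2)=\{\Phi(y)+8\}^2-64(b+y)^2$. It follows that

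$$\frac{64(b+y)^2}{\Phi(y)^2}\le\frac{56+o(1)}{n^2}.$$

For large $n$ this gives $n(b+y)\le\Phi(y)\le2n^2+16(b+y)$, and so $b\le3n$. Hence $n-1/n\le d\le n+3$. $\square$

For the last lemma, let $Q\not\equiv0$ be an even polynomial in $z$ of degree at most $2M$ that is nonnegative on $[-1,1]$. By the Fejér–Riesz theorem (Szegő [10], Section 1.2), these are exactly the polynomials with

$$Q(\cos\theta)=|A(\xi)|^2,\qquad\xi=e^{2i\theta},$$

where $A\not\equiv0$ is a real polynomial of degree at most $M$. Put

$$A^*(\xi)=\xi^MA(1/\xi),\qquad F(\xi)=(1-\xi)A(\xi)A^*(\xi)=\sum_jF_j\xi^j.$$

Call $Q$ *normalized* if $|F|$ has mean 1 on the unit circle. Since $|F|=2|\sin\theta|\,Q(\cos\theta)$, a normalized $Q$ satisfies

$$\frac12\int_{-1}^1Q\,dz=\frac\pi4,\qquad|F_j|\le1,\qquad\sin\theta\;Q(\cos\theta)=\sum_{j=0}^MF_j\sin(2M+1-2j)\theta. \tag{5.3}$$

LEMMA 5.4. *As $M\to\infty$, the maximum and minimum of $F(-1/3)$ over normalized $Q$ tend to $9/16$ and $-9/16$.*

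PROOF. Work in $L^2$ of the uniform distribution on the circle. Let $G=(1-\xi)^{1/2}A$ and $G^*=(1-\xi)^{1/2}A^*$, so that $F=GG^*$ and $\|G\|_2=1$. On the circle $G^*=\xi^M\omega\bar G$, where $\omega$ is a fixed function of modulus one. Put $\chi=(1+\xi/3)^{-1}$ and $\chi_M=\xi^M\omega\bar\chi$. Cauchy's formula gives

$$|F(-1/3)|=|\langle G,\chi\rangle|\,|\langle G,\chi_M\rangle|.$$

Both $\chi$ and $\chi_M$ have squared norm $9/8$, and $\langle\chi_M,\chi\rangle\to0$ by the Riemann–Lebesgue lemma. Therefore

$$2|F(-1/3)|\le|\langle G,\chi\rangle|^2+|\langle G,\chi_M\rangle|^2\le\tfrac98+o(1).$$

Conversely, fix a nonzero real polynomial $A_0$ and put $G_0=(1-\xi)^{1/2}A_0$. Take $A=A_0\pm\xi^MA_0(1/\xi)$. Before normalization, $F(-1/3)\to\pm G_0(-1/3)^2$ and $\|G\|_2^2\to2\|G_0\|_2^2$. The function $(1-\xi)^{1/2}$ is outer, so its polynomial multiples are dense in the Hardy space $H^2$. We may therefore take $G_0$ arbitrarily close to $\chi$, and then $G_0(-1/3)^2/\|G_0\|_2^2$ is arbitrarily close to $9/8$. $\square$

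PROOF OF THEOREM 5.1. Write $d=n+1+\varepsilon$. By Lemmas 5.2 and 5.3 we may suppose $|\varepsilon|\le2$.

Let $L_l$ be the Legendre polynomials. The polynomials $u=L_{l+2}-L_l$, $0\le l\le n-2$, form a basis for those in (5.2). They satisfy

$$zu'=(l+2)L_{l+2}+(l+1)L_l,\qquad(1-z^2)u''=-(l+1)(l+2)u.$$

With $t_l=\int L_l\,d\tau$, condition (5.2) is therefore equivalent to

$$\{(l+3)(2n-l-2)+n\varepsilon\}\,t_{l+2}=-\{l(2n+l+1)-n\varepsilon\}\,t_l,\qquad0\le l\le n-2. \tag{5.4}$$

For $\varepsilon=0$ the uniform distribution is a solution, so suppose $\varepsilon\ne0$. Whether or not a solution exists, (5.4) and $t_0=1$ determine numbers $s_i=t_{2i}$, $0\le i\le M$. They satisfy

$$s_1=\frac{n\varepsilon}{6(n-1)+n\varepsilon},\qquad\frac{s_{i+1}}{s_i}=-\frac{i}{i+3/2}\,\rho_i\,e^{O(|\varepsilon|/i)},\qquad\rho_i=\frac{n+i+1/2}{n-i-1}, \tag{5.5}$$

for $1\le i<M$. Multiplying and applying Stirling's formula, we obtain

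$$\begin{aligned}|s_M|&=(1+o(1))\,n^{O(|\varepsilon|)}\,\frac{|\varepsilon|}{6}\,\frac{\Gamma(M)\Gamma(5/2)}{\Gamma(M+3/2)}\,\frac{\Gamma(n+M+1/2)\Gamma(n-M)}{\Gamma(n+3/2)\Gamma(n-1)}\\[2pt]&=(1+o(1))\,n^{O(|\varepsilon|)}\,\frac{8\sqrt\pi}{9\sqrt{3n}}\,\frac{|\varepsilon|}{w_n}.\end{aligned} \tag{5.6}$$

A solution must have $|s_M|\le1$, because $|L_{2M}|\le1$ on $[-1,1]$. So for large $n$ none exists if $|\varepsilon|>1/n$. From now on let $|\varepsilon|\le1/n$. Then $n^{O(|\varepsilon|)}=1+o(1)$, and the estimates below are uniform in $\varepsilon$.

For an even polynomial $Q=\sum_{i\le M}a_iL_{2i}$ define $\Lambda(Q)=\sum a_is_i$. If $\tau$ is a solution, then $\Lambda(Q)=\int Q\,d\tau$. We compute the minimum of $\Lambda$ over normalized $Q$.

Heine's sine series (Szegő [10], Section 4.9) states that, for $0<\theta<\pi$,

$$L_l(\cos\theta)=\frac{4\beta_l}{\pi(2l+1)}\sum_{r\ge0}f_{r,l}\sin(l+2r+1)\theta,$$

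where

$$\beta_l=\frac{4^l}{\binom{2l}{l}},\qquad f_{r,l}=\frac{(1/2)^{[r]}(l+1)^{[r]}}{r!\,(l+3/2)^{[r]}}.$$

Here $\beta_l$ increases, $\beta_l\sim\sqrt{\pi l}$, and $0<f_{r,l}\le1$. As $l\to\infty$, $f_{r,l}$ tends to the coefficient of $\xi^r$ in $(1-\xi)^{-1/2}$. From (5.3) and orthogonality,

$$a_0=\frac\pi4,\qquad a_{M-j}=\beta_{2M-2j}\sum_{r=0}^jf_{r,2M-2j}\,F_{j-r}.$$

By (5.5), $s_{M-j}/s_M\to(-1/3)^j$ for each fixed $j$. The $\rho_i$ increase with $i$ and their geometric mean tends to $27/16$. Hence, for large $n$, the product of the last $j$ of them is at least $(3/2)^j$. Also,

$$\prod_{i=M-j}^{M-1}\Big(1+\frac3{2i}\Big)\le\Big(\frac M{M-j}\Big)^2\le(j+1)^2 .$$

Thus $|s_{M-j}/s_M|\le2(j+1)^2(2/3)^j$ for $0\le j<M$. Since $|F_j|\le1$, dominated convergence gives, uniformly in normalized $Q$,

$$\Lambda(Q)=\frac\pi4+s_M\sqrt{\pi n}\,\Big\{\frac{\sqrt3}{2}F(-1/3)+o(1)\Big\}.$$

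Lemma 5.4 and (5.6) now yield

$$\min_Q\Lambda(Q)=\frac\pi4\Big\{1-(1+o(1))\frac{|\varepsilon|}{w_n}\Big\}. \tag{5.7}$$

If $|\varepsilon|\ge(1+\eta)w_n$, this minimum is negative for large $n$. No solution exists, and Lemma 5.2 gives (b).

If $|\varepsilon|\le(1-\eta)w_n$, the minimum is positive for large $n$. Consider the convex cone of functionals $Q\mapsto\int Qh\,dz$ on even polynomials of degree at most $2M$, where $h$ is even, continuous and strictly positive. Its closure contains the evaluations at points of $[-1,1]$. By separation it contains every functional that is nonnegative on nonnegative $Q$. By (5.7), $\Lambda$ is interior to this closure, so it belongs to the cone itself. The corresponding $h$ is a probability density with $t_{2i}=s_i$ and with $t_l=0$ for odd $l$. It satisfies (5.4), and Lemma 5.2 gives (a). $\square$

Two cases of this problem were known. The admissibility of the divisor $n+1$ follows from the stepwise Bayes arguments of Johnson [6] and of Meeden, Ghosh and Vardeman [7]. Brown, Chow and Fong [3] proved that the divisor $n$ is admissible for $n\le5$ and inadmissible for $n\ge6$. Theorem 5.1 shows that $n+1+\varepsilon$ is eventually inadmissible for every fixed $\varepsilon\ne0$, and even when $|\varepsilon|$ is a negative power of $n$. The theorem concerns two-point populations, and we have not determined the admissible divisors for larger sample spaces.
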